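\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ARL}{\mathbf{ARL}}
\newcommand{\eps}{\varepsilon}

\title{Exact Asymptotics of the Average Run Length of the CUSUM Test with Observation-Adjusted Control Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the average run length (ARL) of the CUSUM test whose control limit is $c$ times a decreasing function of a sliding mean (CUSUM-OAL), up to a factor $1+o(1)$ as $c\to\infty$. Depending on the drift, the ARL is exponential in $c$ or of order $c^2$, $c$, $c^{1/3}$ or $1$. In the exponential case we find the exponent and the limit law in general, and the prefactor under a regularity condition. The order of the prefactor changes with the window length. These results sharpen the estimates of Tang and Han and correct two of them. They are illustrated for a change in the index of an extremely heavy-tailed distribution.
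\end{abstract}

\section{Introduction}

A control chart should signal soon after the distribution of the observations changes, and seldom before. Both requirements are commonly measured by the average run length (ARL); see \citet{Sieg}. Let $X_1,X_2,\dots$ be independent, let $p_{v_0}$ be the in-control density and $p_{v_1}$ a reference density, and put
\[
Z_i=\ln\frac{p_{v_1}(X_i)}{p_{v_0}(X_i)},\qquad S_n=\sum_{i=1}^nZ_i,\qquad W_n=\max_{1\le k\le n}(S_n-S_{n-k}).
\]
The CUSUM test of \citet{Page} stops when $W_n$ reaches a constant. \citet{TH23,TH24} proposed to lower this limit when the recent observations are large. Their CUSUM test with observation-adjusted control limits (CUSUM-OAL) is
\begin{equation}\label{T}
T_c=\min\{n\ge1:\ W_n\ge c\,g(\hat Z_n)\},\qquad \hat Z_n=\frac{S_n-S_{(n-m)^+}}{\min\{n,m\}},
\end{equation}
where $g$ is decreasing and the window length $m$ is about $ac$.

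Let $\mu$ and $\sigma^2$ be the mean and variance of $Z_i$. The main theorem of \citet{TH24} makes three assertions for large $c$. For $\mu<0$ and $a$ not too large, it gives $\ln\ARL=c\theta_v^*g(\mu)+O(\ln c)$, with $\theta_v^*$ obtained from the tangent to $g$ at $\mu$. For $\mu=0$ it places the ARL between multiples of $c^2/\ln c$ and $c^2$. For $\mu>0$ it gives $\ARL\sim cg(\mu)/\mu$. We know of no sharper results for this test.

Exact asymptotics are known for the two ingredients of (\ref{T}) taken separately. For the CUSUM statistic see \citet{Igle} and \citet{Sieg}. For moving sums see \citet{KT} and \citet{FS}; the latter treat both statistics, with rates of convergence. \citet{CL} treat nonlinear functions of the sum over one segment of variable length. The test (\ref{T}) couples two overlapping segments, one of fixed and one of variable length, and its behaviour depends on which of them is longer at the alarm.

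The purpose of this paper is to find the ARL of (\ref{T}) up to a factor $1+o(1)$, for every $a\in(0,\infty)$. For $\mu=0$ this closes the logarithmic gap. The other two assertions turn out to need correction. The exponent for $\mu<0$ is in general not $\theta_v^*g(\mu)$, even for normal observations and linear $g$. For $\mu>0$ a factor is missing, namely the probability that the chart survives its first observations. We also find a new regime, of order $c^{1/3}$, when $g(\mu)=0$.

Section 2 states the results and compares the test with Page's. Section 3 evaluates the formulas for extremely heavy-tailed observations, and Section 4 concludes. The theorems are proved in the Appendix.

\section{Exact estimation and comparison of the ARL of the CUSUM-OAL test}

As in \citet{TH24}, the change occurs at time $1$ or never. Thus the $Z_i$ are independent copies of a variable $Z$ under a law $P=P_v$, and $\ARL=ET_c$. The two theorems do not require $Z$ to be a log-likelihood ratio. Fix $a\in(0,\infty)$ and let $m=m(c)$ be positive integers with $m-ac$ bounded. Limits are taken as $c\to\infty$. We assume the following.

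\medskip
\noindent\textbf{(I)} $Z$ is nondegenerate, has finite mean $\mu$, and $P(Z>0)>0$.\\
\textbf{(II)} $\psi(s)=\ln Ee^{sZ}$ is finite for some $s>0$.\\
\textbf{(III)} $g:\mathbb R\to\mathbb R$ is nonincreasing and locally Lipschitz, and $g(0)>0$.
\medskip

Let $x^*=\inf\{x:g(x)\le0\}\in(0,\infty]$, and put
\begin{equation}\label{p}
\zeta=\inf\{n\ge1:S_n\ge nx^*\},\qquad p=P(\zeta=\infty)=\exp\Big\{-\sum_{n\ge1}\frac1nP(S_n\ge nx^*)\Big\}.
\end{equation}
The last identity is classical \citep[Chapter XII]{Feller}, and $p>0$ if and only if $\mu<x^*$.

Let $x_a\in(0,x^*)$ be the root of $g(x)=ax$. For $\mu<0$ let $\gamma=\max\{s:\psi(s)\le0\}\in(0,\infty)$, and define
\begin{gather}
\Gamma(x;\lambda,\eta)=\lambda g(x)+a\eta x-a\max\{\psi(\eta),\psi(\lambda+\eta)\},\nonumber\\
\Gamma^*(x)=\sup_{0\le\lambda\le\gamma,\ \eta\ge0}\Gamma(x;\lambda,\eta),\qquad J=\inf_{\mu\le x\le x_a}\Gamma^*(x).\label{J}
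\end{gather}
Taking $\eta=0$ shows that $\Gamma^*(x)\ge\gamma g(x)$. Equality holds at $x=\mu$, since $\psi(\eta)\ge\eta\mu$. Hence $0<\gamma g(x_a)\le J\le\gamma g(\mu)$.

\begin{theorem}\label{th1}
Assume (I)--(III). If $\mu=0$ or $\mu=x^*$, assume also that $\sigma^2=\operatorname{Var}Z<\infty$. If $\mu=x^*$, assume that $g$ has a left derivative $-\beta<0$ at $x^*$. Then
\[
\ARL=\begin{cases}
\exp\{cJ(1+o(1))\}&\text{if }\mu<0,\\[3pt]
p\,\dfrac{(cg(0))^2}{\sigma^2}(1+o(1))&\text{if }\mu=0,\\[8pt]
p\,\dfrac{cg(\mu)}{\mu}(1+o(1))&\text{if }0<\mu<x^*,\\[8pt]
\sqrt{\dfrac8\pi}\,E(\xi^{1/3})\,\dfrac{\chi}{\sigma}\Big(\dfrac{\sigma\beta c}{\mu}\Big)^{1/3}(1+o(1))&\text{if }\mu=x^*,\\[8pt]
E\zeta+o(1)&\text{if }\mu>x^*.
\end{cases}
\]
Here $\chi=E(S_\zeta-\zeta x^*)$ and $\xi=\inf_{0<s\le1}\mathfrak m(s)/s^2$, where $\mathfrak m$ is a standard Brownian meander. Moreover, if $\mu<0$, then $P(T_c>t\,\ARL)\to pe^{-pt}$ for every $t>0$.
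\end{theorem}

We now refine the first case, which includes the in-control state. Let $\mu<0$ and $\bar s=\sup\{s:\psi(s)<\infty\}$, and add one condition.

\medskip
\noindent\textbf{(IV)} $Z$ is not concentrated on a shifted lattice, $\psi(s)\to\infty$ as $s\uparrow\bar s$, and $g$ is continuously differentiable with $g'<0$ on $(\mu,x^*)$.
\medskip

Then $\psi(\gamma)=0$, and $\psi'$ maps $(0,\bar s)$ onto $(\mu,z^+)$, where $z^+=\operatorname{ess\,sup}Z$. Let $P^s$ make the $Z_i$ independent with law $e^{sz-\psi(s)}P(Z\in dz)$, and put
\[
\pi_+(s)=P^s(S_n>0\text{ for all }n\ge1),\qquad \pi_-(s)=P^s(S_n\le0\text{ for all }n\ge1).
\]
We define an interval $[x_1,x_2]$ of values of the sliding mean, and functions $\theta,\eta,\tilde\theta,K$ on it.

\medskip
\noindent\emph{Short window: $x_a\ge\psi'(\gamma)$.} Put $x_1=\psi'(\gamma)$ and
\[
\psi'(\theta)=x,\qquad\eta=\theta-\gamma,\qquad\tilde\theta=\theta,\qquad K(x)=\frac{\pi_+(\gamma)\pi_-(0)}{\gamma\psi'(\gamma)\sqrt{2\pi a\psi''(\theta)}}.
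\]
Put $x_2=x_a$ if $x_a<z^+$. Otherwise fix any $x_2\in(x_1,z^+)$ with $a\eta(x_2)>\gamma\max_{[x_1,x_a]}|g'|$.

\medskip
\noindent\emph{Long window: $x_a<\psi'(\gamma)$.} Let $x_1\in(\mu,x_a)$ solve $g(x)/\psi'(\gamma)+(g(x)-ax)/|\mu|=a$, and put $x_2=x_a$. Define $0\le\eta<\theta\le\gamma$ and $0<t\le a$ by
\begin{equation}\label{long}
\psi(\eta)=\psi(\theta),\qquad t\psi'(\theta)=g(x),\qquad(a-t)\psi'(\eta)=ax-g(x).
\end{equation}
Lemma \ref{shape} shows that the solution exists and is unique. Put $\tilde\theta=\eta$ and
\[
K(x)=\frac{\pi_+(\theta)\pi_-(\eta)}{(\theta-\eta)\sqrt{2\pi\{t\psi'(\eta)^2\psi''(\theta)+(a-t)\psi'(\theta)^2\psi''(\eta)\}}}.
\]

In both cases let $\lambda=\theta-\eta$, $b=-g'(x)/a$ and
\begin{gather*}
F(x)=\lambda g(x)+a\{\eta x-\psi(\theta)\},\qquad F_c(x)=c\lambda g(x)+m\{\eta x-\psi(\theta)\},\\
\omega(x)=E\Big(1-\exp\sup_{n\ge1}D_n\Big)^+,\qquad D_n=\lambda\{(1+b)S_n-b\tilde S_n\},
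\end{gather*}
where $S$ and $\tilde S$ are independent walks with laws $P$ and $P^{\tilde\theta}$. The function $F_c=cF+O(1)$ accounts for the rounding of the window length. We shall see that $F'=a(\eta-b\lambda)$; if $x_1=x_2$, this is the definition of $F'$.

Call the chart \emph{pinned} if $x_2=x_a$, $F'(x_a)<0$ and $x_a$ is the only minimum point of $F$. In that case evaluate $\theta$ and $b$ at $x_a$, put $\kappa=\theta/(1+b)$, and let $r_c$ be the root of $r=cg(r/m)$. Take independent $S$, $\tilde S$ and $M$, where the two walks have laws $P$ and $P^\theta$ and $M$ is distributed as $\sup_{n\ge0}S_n$. Set
\[
G=\max\Big\{M,-\inf_{n\ge0}\tilde S_n\Big\},\qquad
\Omega=E\Big[e^{\kappa G}\Big(1-\exp\sup_{n\ge1}\kappa\{(1+b)S_n-b\tilde S_n\}\Big)^+\Big].
\]

\begin{theorem}\label{th2}
Assume (I)--(IV) and $\mu<0$. Then $J=\min_{[x_1,x_2]}F$. If the chart is pinned, then $0<\Omega<\infty$ and
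\begin{equation}\label{pin}
\ARL\sim\frac{p\,\theta\sqrt{2\pi m\psi''(\theta)}}{\Omega}\,e^{\theta r_c-m\psi(\theta)},
\end{equation}
which is of order $\sqrt c\,e^{cJ}$. In every other case
\begin{equation}\label{free}
\ARL\sim p\Big(a\sqrt c\int_{x_1}^{x_2}K(x)\,\omega(x)\,e^{-F_c(x)}\,dx\Big)^{-1}.
\end{equation}
\end{theorem}

In the pinned case the segment that maximizes the CUSUM statistic at a late alarm agrees with the window up to $O(1)$ observations. Otherwise it is longer than a short window and shorter than a long one. Formula (\ref{free}) allows $F$ to have several minima, degenerate ones, or a whole interval of them. For a single nondegenerate minimum, Laplace's method gives the following.

\begin{corollary}\label{cor1}
In Theorem \ref{th2}, suppose that $F$ has a unique minimum point $x_0$, with $F'(x_0)=0$ and $F''(x_0)>0$. If $x_0<x_a$, then
\[
\ARL\sim\frac{p\sqrt{F''(x_0)}}{a\sqrt{2\pi}\,K(x_0)\,\omega(x_0)}\,e^{F_c(x_0)}.
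\]
If $x_0=x_a$, the right side is doubled.
\end{corollary}

\begin{remark}\label{rem}
Where $F'=0$ we have $D_n=\theta S_n-\eta\tilde S_n$ and $Ee^{D_1}=1$. With $M_n=\max_{0\le k\le n}D_k$, it follows that $\omega=\lim_n(Ee^{M_n}-Ee^{M_{n-1}})$. Spitzer's identity then gives $\omega=\exp\{-\sum_{n\ge1}n^{-1}E\min(1,e^{D_n})\}$.
\end{remark}

Next we compare the test with Page's, for $Z$ a log-likelihood ratio of equivalent densities. In control $\gamma=1$. By Theorem \ref{th1} with $g\equiv1$, Page's test has the same in-control ARL as $T_c$ only if its limit is $cJ(1+o(1))$. This gives the first assertion below. The second holds because $F(x_1)=g(\psi'(1))$ and $F'(x_1)<0$.

\begin{corollary}\label{cor2}
Let $J$ be the in-control exponent, and let Page's test $T_C$ have the same in-control ARL as $T_c$. If $P_v$ satisfies (I) and (II), $\mu_v=E_vZ\in(0,x^*)$, and $p(v)$ is the probability (\ref{p}) under $P_v$, then
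\[
\frac{E_vT_c}{E_vT_C}\to\frac{p(v)\,g(\mu_v)}{J}.
\]
If (IV) holds in control and $a\mu_{v_1}<g(\mu_{v_1})$, then $g(\mu_{v_1})/J>1$. Any gain at $v_1$ is then due to the factor $p(v_1)$.
\end{corollary}

\begin{example}\label{ex}
Let $Z\sim N(\mu,1)$ with $\mu<0$, and $g(x)=g(0)-abx$ with $b>0$. Then $\gamma=2|\mu|$. For a short window $F'(x)=a\{x-(1+2b)|\mu|\}$. For a long window $\lambda=2(2g(x)-ax)/a$ and $F'(x)=a\{|\mu|-(1+2b)\lambda/2\}$. So the ARL has order $\sqrt c\,e^{cJ}$ if
\[
(1+2b)^{-1}<x_a/|\mu|<1+2b,
\]
and order $e^{cJ}$ otherwise.

Take $Z=X-1/2$ with $X\sim N(0,1)$ in control, $a=1$ and $g(x)=4-x$. Then $x_0=3/2<x_a=2$ and $J=3$. With Siegmund's function $\nu(s)=2s^{-2}\exp\{-2\sum_nn^{-1}\Phi(-s\sqrt n/2)\}$, where $\Phi$ is the standard normal distribution function,
\[
\ARL\sim\frac{2p}{5\,\nu(1)\,\nu(\sqrt5)}\,e^{(5c+m)/2}.
\]
The hypotheses of Theorem 2.1 of \citet{TH24} hold here, and their exponent is $\theta_v^*g(\mu)=\frac34\cdot\frac92=\frac{27}8$. One can see directly that this is too large. An alarm occurs at the end of a block of $\lceil3c\rceil$ observations if the block sum plus $c\hat Z_n$ is at least $4c$. This variable is normal with mean $-2c+O(1)$ and variance $6c+O(1)$, so the event has probability $e^{-3c+o(c)}$.

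The correction can reverse the comparison. For a shift to $X\sim N(5/4,1)$ we have $g(\mu_v)=13/4<27/8$, so their criterion favours CUSUM-OAL. But $p(v)\ge1-\sum_n\Phi(-13\sqrt n/4)>0.999$, and the ratio in Corollary \ref{cor2} exceeds $1.08$.
\end{example}

\section{Numerical illustration}

Let $P(X>x)=x^{-\alpha}$ for $x\ge1$. Take an in-control index $\alpha_0<1$, a reference index $\alpha_1<\alpha_0$, and a true index $\alpha\le\alpha_0$. Then $Z+d_0$ is exponential with rate $\varrho$, where
\[
d_0=\ln(\alpha_0/\alpha_1),\qquad\varrho=\alpha/(\alpha_0-\alpha_1),\qquad\psi(s)=-d_0s-\ln(1-s/\varrho).
\]
We use a sliding window and the function $g(x)=1-u(x-\mu_0)^+$ of \citet{TH24}, where $\mu_0$ is the in-control mean and $0<u<1/|\mu_0|$. Conditions (I)--(IV) hold, and $x^*=\mu_0+1/u$.

All upward overshoots are exponential. Put $k=\varrho(d_0+x^*)$. If $k>1$, Wald's exponential identity shows that $p$ is the positive root of $1-p=e^{-kp}$. If $k=1$, then $\chi=\sigma$. If $k<1$, Wald's equation gives $E\zeta=1/(1-k)$.

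Suppose that $\mu<0$, $\theta=(1+u/a)\gamma<\varrho$ and $x_0=\psi'(\theta)<x_a$. The suprema of $S$ and $D$ then have tails $(1-\gamma/\varrho)e^{-\gamma y}$ and $(1-\theta/\varrho)e^{-y}$. Comparing these with the Cram\'er--Lundberg formula (\ref{CL}), and using Remark \ref{rem} and Corollary \ref{cor1}, we get
\[
\ARL\sim\frac{p\,e^{F_c(x_0)}}{(1-\gamma/\varrho)(1-\theta/\varrho)\{\theta\psi'(\theta)-(\theta-\gamma)\psi'(\gamma)\}}.
\]

Table 1 shows all five regimes for one chart, which is pinned in control. The entries are rounded values of the asymptotic formulas, not simulations. Without the factor $p$, the third and fourth rows would read $19.8c$ and $0.747c$.

\begin{center}
\textbf{Table 1.} Asymptotic ARLs for $\alpha_0=0.9$, $\alpha_1=0.7$, $u=a=5$.\\[4pt]
\begin{tabular}{|c|c|c|l|}\hline
$\alpha$&$\mu$&$p$&ARL\\\hline
$0.9$&$-0.0291$&$0.767$&order $\sqrt c\,e^{cJ}$, $J\approx0.499$\\
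$0.2/\ln(9/7)$&$0$&$0.682$&$7.89\,c^2$\\
$0.7$&$0.0344$&$0.568$&$11.3\,c$\\
$0.5$&$0.1487$&$0.103$&$0.077\,c$\\
$9/19$&$0.1709$&$0$&order $c^{1/3}$\\
$0.3$&$0.4154$&$0$&$30/11$\\\hline
\end{tabular}
\end{center}

\section{Conclusion}

(1) The ARL of the CUSUM-OAL test has five regimes. We have found the leading constant in the four with $\mu\ge0$. For $\mu<0$ we have found the exponent and the limit law, and under (IV) the exact prefactor for every window ratio.

(2) The comparison with Page's test is governed by $p(v)g(\mu_v)/J$. It can go against the adjusted limit where the earlier estimates predicted a gain.

We have not treated the prefactor for lattice $Z$ with $\mu<0$, the cumulative mean ($a=\infty$), or rates of convergence.

\section*{APPENDIX: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letter $C$ denotes positive constants that do not depend on $c$. An \emph{alarm at $n$} means that the inequality in (\ref{T}) holds at $n$. Three facts hold almost surely. On $\{\zeta<\infty\}$ we have $T_c=\zeta$ for all large $c$, because $g(S_n/n)>0$ for $n<\zeta$ and $W_\zeta>0\ge g(S_\zeta/\zeta)$. If $\mu<x^*$, then $\inf_ng(S_n/n)>0$ on $\{\zeta=\infty\}$, by the strong law. Finally $W_n/n\to\max\{\mu,0\}$. In particular,
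\begin{equation}\label{start}
\mathbf 1\{T_c>m\}\to\mathbf 1\{\zeta=\infty\}\quad\text{a.s.\ if }\mu\le0.
\end{equation}

\subsection*{Proof of Theorem \ref{th1} for $\mu\ge0$}

\emph{The cases $0\le\mu<x^*$.} Cut time into blocks of length $\ell$, where $\ell=\lceil c^2\rceil$ if $\mu=0$, and $\ell=\lceil kc\rceil$ with $k$ large if $\mu>0$. There is an alarm at the end of a block if its sum is at least $cg(\mu-1)$ and its last $m$ terms have mean at least $\mu-1$. These events are independent, with probability bounded away from zero. So $T_c/\ell$ is uniformly integrable for large $c$, and it suffices to find its limit law.

Let $\mu>0$. On $\{\zeta=\infty\}$ there is a random $\delta>0$ such that, for large $c$, no alarm occurs before $\delta c$. For fixed $k$, the strong law gives $W_n=n\mu+o(c)$ and $\hat Z_n\to\mu$ uniformly in $\delta c\le n\le kc$. Hence $T_c/c\to\mathbf 1\{\zeta=\infty\}g(\mu)/\mu$ a.s.

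Let $\mu=0$, and let $\tau(y)$ be the first $n$ with $W_n\ge cy$. By Donsker's theorem, $\tau(y)/c^2$ converges in law to the hitting time of $y$ by a reflected Brownian motion with variance parameter $\sigma^2$. This time has mean $y^2/\sigma^2$. Conditioning on finitely many $Z_i$ does not change the limit, so $\tau(y)/c^2$ is asymptotically independent of $\{\zeta=\infty\}$. Tightness in Donsker's theorem also gives $\max_{m\le n\le kc^2}|\hat Z_n|\to0$ in probability. So, outside an event of vanishing probability, $\tau(g(0)-\eps)\le T_c\le\tau(g(0)+\eps)$ on $\{T_c>m\}$. Now use (\ref{start}) and let $\eps\downarrow0$.

\medskip
\emph{The case $\mu>x^*$.} For $n\le m$ we have $\{T_c>n\}\subset\{\zeta>n\}$. A block of $m$ terms with sum at least $mx^*$ causes an alarm, so
\begin{equation}\label{tail}
\sum_{n\ge m}P(T_c>n)\le\frac{mP(T_c>m)}{P(S_m\ge mx^*)}.
\end{equation}
Since $E\zeta<\infty$, this tends to zero. By dominated convergence $\sum_{n<m}P(T_c>n)\to E\zeta$.

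\medskip
\emph{The case $\mu=x^*$.} Put $V_n=n\mu-S_n$, so that $\zeta=\inf\{n\ge1:V_n\le0\}$. We use three facts on centred walks with finite variance.
\begin{itemize}
\item $0<\chi<\infty$ and $P(\zeta>n)\sim(\chi/\sigma)\sqrt{2/(\pi n)}$ \citep[XII.7 and XVIII.5]{Feller}.
\item $P(\min_{j\le n}V_j>-y)\le C(1+y)/\sqrt n$ for $y\ge0$ \citep{Koz}.
\item Given $\zeta>n$, the process $V_{\lfloor ns\rfloor}/(\sigma\sqrt n)$, $0\le s\le1$, converges in law to $\mathfrak m$ \citep{Bolt}.
\end{itemize}
Let $N=(\sigma\beta c/\mu)^{2/3}$ and $n=\lfloor tN\rfloor$, with $t>0$ fixed. Then $n<m$ for large $c$. Fix a rational $\delta\in(0,1/2)$. Given $\zeta>n$, uniformly in $\delta n\le j\le n$,
\[
W_j=\mu j(1+o_P(1)),\qquad cg(\hat Z_j)=\beta c\,(V_j/j)(1+o_P(1)).
\]
So, for all but countably many $t$, the conditional probability of no alarm in $[\delta n,n]$ tends to $P(\min_{\delta\le s\le1}\mathfrak m(s)/s^2>t^{3/2})$.

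We next bound the earlier alarms. Write $T=T_c$. Kolmogorov's inequality gives $P(\max_{j\le n}V_j>n)\le\sigma^2/n$. On $\{T\le\delta n,\ T<\zeta,\ \max_{j\le T}V_j\le n\}$ we have $W_T\le(\mu+1)n=o(c)$. Since $g(\mu-y)\ge\min\{y,1\}/C$ for $y\ge0$, this forces $V_T\le CnT/c$. By the strong Markov property,
\[
P(T\le\delta n,\ \zeta>n)\le\frac{\sigma^2}n+\frac C{\sqrt n}\Big\{P(T<\zeta)+\frac ncE\min(\zeta,\delta n)\Big\}\le\frac{o(1)+C\sqrt\delta}{\sqrt n},
\]
where $C$ may depend on $t$. Letting $\delta\downarrow0$, we get $P(T_c>n\mid\zeta>n)\to P(\xi>t^{3/2})$ for almost every $t$.

Now let $n\le m$ be arbitrary. If $T_c>n$, then $\zeta>n$ and $n\mu-V_n<cg(\mu-V_n/n)$. So $V_n>n\mu/2$ or $V_n\ge n^2/(Cc)$, and the first alternative implies the second because $n=O(c)$. Optional stopping gives $E(V_n;\zeta>n)\le\chi$. Hence $P(T_c>n)\le Cc/n^2$. Together with (\ref{tail}), this yields $\sum_{n>kN}P(T_c>n)\le C\sqrt N/k+C$. On $t\le k$ we use dominated convergence, with the bound $Ct^{-1/2}$. Letting $k\to\infty$,
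\[
\frac{ET_c}{\sqrt N}\to\frac\chi\sigma\sqrt{\frac2\pi}\int_0^\infty t^{-1/2}P(\xi>t^{3/2})\,dt=\frac\chi\sigma\sqrt{\frac8\pi}\,E\xi^{1/3}.
\]
The limit is finite since $\xi\le\mathfrak m(1)$. It is positive since $\mathfrak m$ is absolutely continuous with respect to the three-dimensional Bessel process, whence $\mathfrak m(s)/s\to\infty$ as $s\downarrow0$. \qed

\subsection*{Lemmas for $\mu<0$}

Extend the sequence $(Z_i)$ to all integers $i$, and put
\[
W_n^\circ=\sup_{k\ge1}\sum_{i=n-k+1}^nZ_i,\quad R_n=\sum_{i=n-m+1}^nZ_i,\quad Y_n=W_n^\circ-cg(R_n/m),\quad A_n=\{Y_n\ge0\}.
\]
Let $U_j=Z_{1-m}+\dots+Z_{j-m}$ be the sum of the $j$ oldest terms in the window at time $0$. Let $M=\max\{0,W_{-m}^\circ\}$. It is independent of that window and satisfies Lundberg's inequality $P(M\ge y)\le e^{-\gamma y}$. Then
\begin{equation}\label{split}
W_0^\circ=\max\{R_0+M,\ W^{\rm in}\},\qquad W^{\rm in}=R_0-\min_{0\le j<m}U_j,
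\end{equation}
and for $n\ge1$
\begin{equation}\label{fwd}
W_n^\circ=\max\{W_n,\ W_0^\circ+S_n\},\qquad R_n=R_0+S_n-U_n.
\end{equation}
From now on $\ell=\lceil c^2\rceil$, $N=\ell^2$ and
\[
q_c=P(A_0),\qquad q_{c,L}=P\Big(A_0\setminus\bigcup_{n=1}^LA_n\Big),\qquad\Lambda_c=\frac1NP\Big(\bigcup_{n=1}^NA_n\Big).
\]

\begin{lemma}\label{chern}
Let $\bar R$ be the point of $[\mu,x_a]$ nearest to $R_0/m$. For every closed interval $B\subset[\mu,x_a]$,
\[
\limsup c^{-1}\ln P(A_0,\ \bar R\in B)\le-\inf_B\Gamma^*.
\]
In particular $\Lambda_c\le q_c\le e^{-cJ+o(c)}$.
\end{lemma}

\begin{proof}
Let $0\le\lambda\le\gamma$, $\eta\ge0$ and $\psi(\lambda+\eta)<\infty$. Let $\tau$ be the first $k\ge1$ with $Z_0+\dots+Z_{1-k}\ge w$, and put $s_i=\lambda\mathbf 1\{i\le\tau\}+\eta\mathbf 1\{i\le m\}$. Then $\exp\sum_{i\le n}(s_iZ_{1-i}-\psi(s_i))$ is a martingale with mean one, and $\psi(s_i)\le0$ for $i>m$. By Fatou's lemma,
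\[
P(W_0^\circ\ge w,\ R_0\ge r)\le\exp\big(-\lambda w-\eta r+m\max\{\psi(\eta),\psi(\lambda+\eta)\}\big).
\]
On $A_0\cap\{y\le\bar R\le y'\}$ we have $W_0^\circ\ge cg(y')-C$; if $R_0>mx_a$, this follows from $W_0^\circ\ge R_0$. Also $R_0\ge my$ unless $y=\mu$. For $y=\mu$ the choice $\eta=0$ is optimal, and no bound on $R_0$ is needed. So this event has exponential decay rate at least $\Gamma^*(y)-\gamma(g(y)-g(y'))$. Cover $B$ by finitely many short intervals $[y,y']$.
\end{proof}

\begin{lemma}\label{expo}
$P(\Lambda_cT_c>t)\to pe^{-t}$ for $t>0$, and $\Lambda_cET_c\to p$.
\end{lemma}

\begin{proof}
Choose $y>0$ with $P(Z\ge y)>0$. A run of $\max\{m,\lceil cg(0)/y\rceil\}$ terms, each at least $y$, produces $A_0$. So $N\Lambda_c\ge q_c\ge e^{-Cc}$, while $N\Lambda_c\to0$ by Lemma \ref{chern}.

Define $A_n'$ like $A_n$, with the supremum restricted to $k\le\ell$. On $A_n\setminus A_n'$ we have $g(R_n/m)>0$, since otherwise $k=m$ would give $A_n'$. Hence
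\[
P(A_n\setminus A_n')\le\sum_{k>\ell}P(S_k>0)\le Ce^{-\ell/C}=o(\Lambda_c).
\]
Let $C_j$ be the union of the $A_n'$ over $(j-1)N+2\ell<n\le jN$. The events $\{T_c>m\},C_1,C_2,\dots$ are independent. Put $u=P(C_1)$ and $u'=P(\bigcup_{n=1}^{2\ell}A_n')$. The event $C_1$ contains $\lfloor\ell/4\rfloor$ independent events of probability $u'$, and $u\to0$. So $u'=o(u)$, and therefore $u\sim N\Lambda_c$.

For $n>\ell$, the event $A_n'$ implies an alarm at $n$. For $n\ge m$, an alarm at $n$ implies $A_n$. Thus
\[
0\le P(T_c>m)(1-u)^j-P(T_c>jN)\le ju'+jNP(A_0\setminus A_0').
\]
Taking $j\sim t/u$ and using (\ref{start}) gives the limit law. The left inequality gives uniform integrability.
\end{proof}

The next lemma counts each cluster of alarms by its last member, as in \citet{OB}. It uses the association of independent variables \citep{EPW}, a tool also employed by \citet{TH24}.

\begin{lemma}\label{clus}
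If the laws of $Y_0$ given $A_0$ are tight as $c\to\infty$, then
\[
\lim_{L\to\infty}\limsup_{c\to\infty}|\Lambda_c-q_{c,L}|/q_c=0.
\]
\end{lemma}

\begin{proof}
By stationarity $N\Lambda_c=\sum_{j=0}^{N-1}q_{c,j}$, so $q_{c,N}\le\Lambda_c\le q_{c,L}+Lq_c/N$. It suffices to show that $P(\bigcup_{L<n\le N}A_n\mid A_0)$ is small.

Let $k$ bound $c/m$ times the Lipschitz constant of $g$ on $[\mu-1,x_a+3]$. Choose $\eps\in(0,1)$ with $g(x_a+3\eps)>0$ and $\mu+\eps+2k\eps<-\eps$. Fix $h>0$ and $L>h/\eps$, and consider the following events:
\begin{itemize}
\item[(a)] $Y_0\le h$;
\item[(b)] $U_n\ge n(\mu-\eps)$ for $L<n\le m$;
\item[(c)] $S_n\le n(\mu+\eps)$ for $n>L$, $R_n\le m(\mu+\eps)$ for $m\le n\le N$, and $W_n<cg(x_a+3\eps)$ for $1\le n\le N$.
\end{itemize}
Both $A_0$ and (b) are increasing in the $Z_i$. So conditioning on $A_0$ does not lower the probability of (b), which is close to one for large $L$. Event (c) is independent of $A_0$. Its probability is close to one by the strong law and the inequalities of Chernoff and Lundberg. By tightness, (a) has conditional probability close to one for large $h$.

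Suppose that (a)--(c) hold and $c$ is large. Then $R_0/m\le x_a+\eps$, by (a) and $W_0^\circ\ge R_0$. Also $R_0/m\ge\mu-\eps$ by (b). For $L<n\le N$, (b) and (c) give $R_n\le R_0+2\eps\min\{n,m\}$. Therefore $cg(R_n/m)\ge cg(x_a+3\eps)>W_n$, and
\[
cg(R_n/m)\ge cg(R_0/m)-2k\eps n\ge W_0^\circ-h-2k\eps n>W_0^\circ+S_n.
\]
By (\ref{fwd}), $A_n$ does not occur.
\end{proof}

Condition (IV) is assumed until the end of the proof of Theorem \ref{th2}.

\begin{lemma}\label{shape}
The functions $\theta,\eta$ are well defined and continuous on $[x_1,x_2]$, with $\eta(x_1)=0$ and $\eta>0$ elsewhere. Moreover $F'=a(\eta-b\lambda)$, so $F'(x_1)<0$. The function $F$ extends continuously to $[\mu,x_a]$ in such a way that $F\le\Gamma^*$, and $F$ decreases strictly on $[\mu,x_1]$ and increases strictly on $[x_2,x_a]$.
\end{lemma}

\begin{proof}
For a short window the first two assertions are immediate. For a long window let $s_0$ minimize $\psi$, and for $\theta\in(s_0,\gamma]$ let $\eta\in[0,s_0)$ solve $\psi(\eta)=\psi(\theta)$. Then (\ref{long}) reads
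\[
\frac{g(x)}{\psi'(\theta)}+\frac{g(x)-ax}{|\psi'(\eta)|}=a.
\]
For $x\le x_a$ the left side decreases strictly in $x$ and in $\theta$, and tends to infinity as $\theta\downarrow s_0$. At $\theta=\gamma$ it exceeds $a$ for $x=\mu$ and is below $a$ for $x=x_a$. This gives $x_1$ and a unique continuous solution, which is $C^1$ for $x>x_1$ by the implicit function theorem. Differentiate $F=\theta g+\eta(ax-g)-a\psi(\theta)$. The terms with $d\theta$ and $d\eta$ add up to $t\,d\psi(\theta)+(a-t)\,d\psi(\eta)-a\,d\psi(\theta)=0$. Hence $F'=\lambda g'+a\eta$.

In both cases $0<\lambda\le\gamma$ and $\psi(\eta)\le\psi(\theta)$, so $F(x)=\Gamma(x;\lambda,\eta)$. Extend $F$ by this formula, freezing $(\lambda,\eta)$ at the nearer endpoint. To the left of $x_1$ this gives $\gamma g(x)$. To the right of $x_2$ the derivative is $\gamma g'+a\eta(x_2)>0$.
\end{proof}

We need two classical estimates. The Cram\'er--Lundberg formula \citep[Chapter VIII]{Sieg} is
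\begin{equation}\label{CL}
P(M>y)\sim\frac{\pi_+(\gamma)\pi_-(0)}{\gamma\psi'(\gamma)}\,e^{-\gamma y},\qquad\pi_+(\gamma)\pi_-(0)=\exp\Big\{-\sum_{n\ge1}\frac1nE\min(1,e^{\gamma S_n})\Big\}.
\end{equation}
Let $\varphi_s$ be the $N(0,\psi''(s))$ density, $B$ a bounded interval, and $f$ a bounded function of a fixed number of the increments. Uniformly in $u\in\mathbb R$ and in $s$ in compact subsets of $(0,\bar s)$,
\begin{equation}\label{LLT}
\sqrt n\,E^s[f;\,S_n\in u+B]=|B|\,\varphi_s\Big(\frac{u-n\psi'(s)}{\sqrt n}\Big)E^sf+o(1).
\end{equation}
For $f=1$ this is the local limit theorem of \citet{Stone}. The general case follows by conditioning on the arguments of $f$.

If $0<\rho\le s$ and $\psi(s-\rho)\le\psi(s)-\eps$, then Chernoff's inequality for $S_j$ and (\ref{LLT}) for $S_n-S_j$ give
\begin{equation}\label{dip}
P^s\Big(\min_{k\le j\le n}S_j\le-y,\ S_n\in u+B\Big)\le\sum_{j=k}^n\frac{Ce^{-\rho y-\eps j}}{\sqrt{n-j+1}}\le\frac C{\sqrt n}\,e^{-\rho y-\eps k/2}.
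\end{equation}
Bounds of this kind appear in \citet{KT}. Now let $f$ depend on the last few increments, and let $\psi'(s)$ be positive and bounded away from zero. Then inserting the event $\{S_1,\dots,S_n>0\}$ in (\ref{LLT}) multiplies the main term by $\pi_+(s)$. To see this, impose the first $k$ constraints through $f$, bound the effect of the others by (\ref{dip}), and let $k\to\infty$. Symmetrically, for negative $\psi'(s)$ the event $\{S_1,\dots,S_n\le0\}$ gives the factor $\pi_-(s)$.

Fix $L$, and let $O=(Z_{1-m},\dots,Z_{L-m})$ be the terms that are about to leave the window.

\begin{lemma}\label{local}
Let $x=x(c)\le x_2$ converge to a point of $(x_1,x_2]$, and let $d=cg(x)-mx\to\infty$. Fix $h>0$. On the set $\{w\ge-h,\ 0\le r<1\}$, the finite measures
\[
\sqrt c\,e^{F_c(x)}P\big(W_0^\circ-cg(x)\in dw,\ R_0-mx\in dr,\ O\in do\big)
\]
converge weakly, total masses included, to $K\lambda e^{-\lambda w-\eta r}\,dw\,dr\,P^{\tilde\theta}(do)$. The parameters in the limit are taken at $\lim x$.
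\end{lemma}

\begin{proof}
Note that $F_c(x)=\lambda d+\theta mx-m\psi(\theta)$. On the window, $dP/dP^\theta=e^{-\theta R_0+m\psi(\theta)}$.

\emph{Short window.} Here $\lambda=\gamma<\lim\theta$. Apply (\ref{dip}) to $U_j$ with $\rho=s=\theta$. It shows that the event $\{W^{\rm in}\ge cg(x)-h\}$ has normalized mass at most $Ce^{-(\theta-\gamma)d}\to0$. By (\ref{split}) we may therefore replace $W_0^\circ$ by $R_0+M$. By (\ref{LLT}), the law of $(R_0-mx,O)$ on $0\le r<1$, multiplied by $\sqrt c\,e^{\theta mx-m\psi(\theta)}$, converges to
\[
(2\pi a\psi''(\theta))^{-1/2}e^{-\theta r}\,dr\,P^\theta(do).
\]
Multiply by $e^{\gamma d}P(M>d+w-r)$ and use (\ref{CL}). This proves the claim.

\emph{Long window.} Here $\lim\lambda<\gamma$. By (\ref{LLT}) and Lundberg's inequality, $\{R_0+M\ge cg(x)-h\}$ has normalized mass at most $Ce^{-(\gamma-\lambda)d}\to0$. So we may replace $W_0^\circ$ by $W^{\rm in}$.

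Read the window backwards from time $0$, and split it at the first index $k$ at which the partial sums are maximal. Tilt the first $k$ terms by $\theta$ and the others by $\eta$; such conjugate tilts are a standard device \citep{Sieg}. Since $\psi(\theta)=\psi(\eta)$, the likelihood ratio is $e^{-F_c(x)-\lambda w-\eta r}$ for every $k$. For bounded intervals $B_1\subset[-h,\infty)$ and $B_2$, and a bounded continuous function $f$ of the last $L$ increments, put
\begin{align*}
\alpha_k&=P^\theta(S_1,\dots,S_k>0,\ S_k\in cg(x)+B_1),\\
\beta_j&=E^\eta[f;\ S_1,\dots,S_j\le0,\ S_j\in-d+B_2].
\end{align*}
Reversing the first block shows that the tilted weight of $\{w\in B_1,\ r-w\in B_2\}$ is $\sum_j\alpha_{m-j}\beta_j$. For $j<L$ the function $f$ involves both blocks, but the bounds below show that these terms are negligible.

We have $\alpha_k\le C/\sqrt c$ for all $k$, by (\ref{LLT}) if $k\ge tc/2$ and by Chebyshev's inequality otherwise. The $P^\eta$-walk has negative drift. By the strong Markov property, for every set $I$ of times,
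\[
\sum_{j\in I}P^\eta(S_j\in-d+B_2)\le CP^\eta(S_j\in-d+B_2\text{ for some }j\in I).
\]
So $\sqrt c\sum_j\alpha_{m-j}|\beta_j|$ is bounded, uniformly in the positions of $B_1$ and $B_2$. The factor $e^{-\lambda w}$ then gives tightness.

Put $j_*=d/|\psi'(\eta)|=(a-t)c+O(1)$, which tends to infinity. Fix $B_1,B_2$, and take $I=\{j:|j-j_*|>H\sqrt{j_*}\}$. The last probability is then at most $C/H^2+o(1)$, by Kolmogorov's inequality for $j\le2j_*$ and Chernoff's for $j>2j_*$. For $j=j_*+z\sqrt{j_*}$ with $|z|\le H$, the constrained form of (\ref{LLT}) gives, uniformly,
\begin{align*}
\sqrt{tc}\,\alpha_{m-j}&=|B_1|\,\pi_+(\theta)\,\varphi_\theta\big(z\psi'(\theta)\sqrt{(a-t)/t}\big)+o(1),\\
\sqrt{j_*}\,\beta_j&=|B_2|\,\pi_-(\eta)\,\varphi_\eta(z\psi'(\eta))\,E^\eta f+o(1).
\end{align*}
These hold also when $t\to a$. Summing over $j$ and letting $H\to\infty$, we find that $\sqrt c\sum_j\alpha_{m-j}\beta_j$ tends to
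\[
|B_1||B_2|\,E^\eta f\,\frac{\pi_+(\theta)\pi_-(\eta)}{\sqrt t}\int_{\mathbb R}\varphi_\theta\Big(z\psi'(\theta)\sqrt{\tfrac{a-t}t}\Big)\varphi_\eta(z\psi'(\eta))\,dz=|B_1||B_2|\,K\lambda\,E^\eta f.
\]
The map $(w,r)\mapsto(w,r-w)$ preserves Lebesgue measure, so the claim follows.
\end{proof}

\subsection*{Proof of Theorem \ref{th2}}

Put $J_0=\min F$. Suppose that $R_0/m\to x\in[x_1,x_a]$ and that $A_0$ occurs. Then $W_0^\circ\to\infty$. By (\ref{fwd}), as long as $O$ and $Z_1,\dots,Z_L$ stay bounded,
\begin{equation}\label{lin}
Y_n=Y_0+(1+b)S_n-bU_n+o(1),\qquad1\le n\le L.
\end{equation}
Here $S$ is independent of the past and has law $P$.

\medskip
\emph{The chart is not pinned.} We have $F'(x_1)<0$, and $F'(x_2)>0$ if $x_2<x_a$. It follows that $x_1<x_2$ and that $F'$ vanishes at some minimum point. Hence
\begin{equation}\label{Q}
Q_c:=\sqrt c\int_{x_1}^{x_2}e^{-cF(x)}dx\quad\text{satisfies}\quad c^{-1/2}e^{-cJ_0}=o(Q_c).
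\end{equation}
By Lemmas \ref{chern} and \ref{shape}, $P(A_0,\ R_0<m(x_1+\delta))=o(Q_c)$ for some $\delta>0$. Also $P(A_0,\ R_0\ge mx_2-H)=o(Q_c)$ for each fixed $H$. If $x_2<x_a$, this follows from the same lemmas. If $x_2=x_a$, then $\psi'(\theta)=x_a$ and $F=a(\theta x_a-\psi(\theta))$ at that point. Tilting by $\theta$ and summing (\ref{LLT}) over unit intervals gives the bound $O(c^{-1/2}e^{-cF(x_a)})$, and (\ref{Q}) applies. The corresponding parts of the integral $Q_c$ are negligible too. All this remains true for some $H=H_c\to\infty$ that grows slowly enough.

Divide the remaining range of $R_0$ into cells $[mx,mx+1)$. Lemma \ref{local} applies to every convergent sequence of such $x$, and so it applies uniformly over the cells. In a cell,
\[
Y_0=w+br+o(1),\qquad F_c(x+r/m)=F_c(x)+(\eta-b\lambda)r+o(1).
\]
In terms of $y=w+br$, the limit density in Lemma \ref{local} is $K\lambda e^{-\lambda y}e^{-(\eta-b\lambda)r}$. So, given $A_0$ and the cell, $Y_0$ is asymptotically exponential with rate $\lambda$ and independent of $O$, which has limit law $P^{\tilde\theta}$. By (\ref{lin}), the cell contributes
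\[
(1+o(1))\,c^{-1/2}K(x)\,\omega_L(x)\,m\int_x^{x+1/m}e^{-F_c}
\]
to $q_{c,L}$. Here $\omega_L=E(1-\exp\max_{1\le n\le L}D_n)^+$ and $\omega_0=1$.

The law $P^{\tilde\theta}$ stochastically dominates $P$, $b$ is bounded, and $\lambda$ is bounded away from zero. So $D$ has negative drift, and $\sup_{n>L}D_n\to-\infty$ in probability uniformly in $x$. Therefore $\omega_L\downarrow\omega$ uniformly, and $\omega$ is continuous and positive on $[x_1,x_2]$. The function $K$ is bounded, and it is continuous and positive on $(x_1,x_2]$. Summing over the cells gives
\[
q_{c,L}\sim a\sqrt c\int_{x_1}^{x_2}K\omega_Le^{-F_c}\,dx,\qquad L\ge0,
\]
and shows that $Y_0$ is tight given $A_0$. Lemmas \ref{clus} and \ref{expo} now yield (\ref{free}).

\medskip
\emph{The chart is pinned.} All parameters are taken at $x_a$, so $\psi'(\theta)=x_a$. The inequality $F'(x_a)<0$ is equivalent to $\kappa<\lambda$. Fix $\rho\in(\kappa,\lambda)$. Then $\rho<\gamma$. Also $\psi(\theta-\rho)<\psi(\theta)$, since $\eta<\theta-\rho<\theta$ and $\psi(\eta)\le\psi(\theta)$. Put $r=R_0-r_c$ and $G_c=W_0^\circ-R_0$, and note that $r_c=mx_a+O(1)$.

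Let $\tilde P$ tilt the window, and nothing else, by $\theta$. Then $dP/d\tilde P=e^{-\theta r_c+m\psi(\theta)}e^{-\theta r}$, and $\theta r_c-m\psi(\theta)=cJ_0+O(1)$. By (\ref{split}), (\ref{LLT}), (\ref{dip}) and Lundberg's inequality, for all $j$ and $y\ge0$,
\begin{equation}\label{dom}
\sqrt m\,\tilde P(G_c\ge y,\ j\le r<j+1)\le Ce^{-\rho y}.
\end{equation}
Choose $\eps>0$ with $\rho(1+b-\eps)>\theta$. For small $\delta>0$ and $-\delta m\le r\le0$, the event $A_0$ forces $G_c\ge(1+b-\eps)|r|$. By (\ref{dom}), the part of $\sqrt m\,\tilde E[e^{-\theta r};A_0]$ with $r\ge-\delta m$ and $|r|>H$ thus tends to zero as $H\to\infty$, uniformly in large $c$. The part with $r<-\delta m$ is exponentially small by Lemmas \ref{chern} and \ref{shape}.

On bounded ranges of $r$, truncate the minimum in (\ref{split}) by (\ref{dip}) and apply (\ref{LLT}). This shows that $\sqrt{2\pi m\psi''(\theta)}$ times the $\tilde P$-law of $(r,G_c,U_1,\dots,U_L)$ converges to the product of Lebesgue measure and the law of $(G,\tilde S_1,\dots,\tilde S_L)$. On these ranges $Y_0=G_c+(1+b)r+o(1)$. The substitution $y=G+(1+b)r$ gives
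\[
e^{-\theta r}dr=\theta^{-1}e^{\kappa G}\,\kappa e^{-\kappa y}dy.
\]
So $Y_0$ is tight given $A_0$, and by (\ref{lin})
\[
q_{c,L}\sim\frac{e^{-\theta r_c+m\psi(\theta)}}{\theta\sqrt{2\pi m\psi''(\theta)}}\,E\Big[e^{\kappa G}\Big(1-\exp\max_{1\le n\le L}\kappa\{(1+b)S_n-b\tilde S_n\}\Big)^+\Big].
\]
Since $P(G\ge y)\le Ce^{-\rho y}$, the expectation is finite and decreases to $\Omega$. The walk in the exponent has negative drift, so $\Omega>0$. Lemmas \ref{clus} and \ref{expo} yield (\ref{pin}).

\medskip
In both cases $\Lambda_c=e^{-cJ_0+o(c)}$, so $J\le J_0$ by Lemma \ref{chern}. Lemma \ref{shape} gives $J\ge J_0$. \qed

\subsection*{Proof of Theorem \ref{th1} for $\mu<0$}

Only (I)--(III) are assumed now. Lemmas \ref{chern} and \ref{expo} give the limit law and $\liminf c^{-1}\ln\ARL\ge J$. For the upper bound let $\Upsilon_i$ be independent uniform variables on $(0,1)$, independent of the $Z_i$, and put
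\[
Z_i^{(k)}=\min\{Z_i,k\}-\Upsilon_i/k,\qquad g_k(x)=k\int_{x-1/k}^xg(y)\,dy+e^{-x}/k.
\]
For large $k$ this pair satisfies (I)--(IV); we mark its quantities by the index $k$. Since $Z_i^{(k)}\le Z_i$ and $g_k\ge g$, its run length is at least $T_c$. By Theorem \ref{th2}, $\limsup c^{-1}\ln\ARL\le J_k$. It remains to show that $\liminf_kJ_k\le J$.

We have $\Gamma^*(x)=\infty$ for $x>z^+$, and $\Gamma^*(x')\le\Gamma^*(x)+\gamma(g(x')-g(x))$ for $x'<x$. Since $\mu<z^+$, the infimum in (\ref{J}) may be restricted to $x<z^+$. Fix such an $x\in[\mu,x_a]$. It lies in $[\mu_k,x_{a,k}]$, so $J_k\le\Gamma_k^*(x)$.

On $[0,\infty)$ the functions $\psi_k$ are continuous and increase to $\psi$. Choose $k_0$ with $P(Z^{(k_0)}>\max\{x,0\})>0$. For $k\ge k_0$ we have $\gamma_k\le\gamma_{k_0}$ and
\[
\Gamma_k(x;\lambda,\eta)\le C+a(\eta x-\psi_{k_0}(\eta))\to-\infty\qquad(\eta\to\infty).
\]
So $\Gamma_k^*(x)$ is attained at points $(\lambda_k,\eta_k)$ in a bounded set. Let them converge to $(\lambda,\eta)$ along a subsequence. By monotonicity, $\liminf\psi_k(s_k)\ge\psi(s)$ whenever $0\le s_k\to s$. Hence $\psi(\lambda)\le0$, and
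\[
\liminf_kJ_k\le\Gamma(x;\lambda,\eta)\le\Gamma^*(x).
\]
Taking the infimum over $x$ finishes the proof. \qed

\end{document}
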